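\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}
\usepackage[margin=1in]{geometry}

\DeclareMathOperator{\IF}{IF}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\vecmat}{vec}
\DeclareMathOperator{\trace}{tr}
\DeclareMathOperator{\logdet}{logdet}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\eps}{\varepsilon}
\newcommand{\A}{\mathcal{A}}
\newcommand{\od}{^{-\mathrm{diag}}}

\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{\bf A Short Derivation of the Influence Function of Graphical Lasso Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The graphical lasso (Glasso) turns a scatter matrix into a sparse precision matrix. Louvet, Raymaekers, Van Bever and Wilms expressed its influence function in terms of that of the scatter functional, by smoothing the penalty and passing to a limit. We derive their formula in one paragraph from the first order conditions, whenever the influence function exists as a derivative. No entry of the Glasso can take both signs under small contamination, so every null entry sits at a local extremum and has derivative zero. One inequality then proves existence, unless a null entry lies exactly at the threshold for entering the model. Neither step needs smoothing or an implicit function theorem. We also recover the formula whenever the smoothing definition is unambiguous. At the threshold, the formula can fail for right derivatives and for individual smoothing sequences, and we determine exactly when it holds for right derivatives.

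\medskip
\noindent\textbf{Keywords:} First order conditions, Glasso, Influence function, Robustness
\end{abstract}

\section{Introduction}\label{sec:intro}

The zeros of a precision matrix describe the conditional independencies of a Gaussian vector, which makes sparse estimates of this matrix a basic tool of multivariate analysis. The best known of them is the graphical lasso (Glasso) \citep{yuan2007,banerjee2008,friedman2008}. For a distribution $F$ on $\mathbb{R}^p$, a scatter functional $S$ and a penalty parameter $\lambda>0$, its functional form is
\begin{equation}\label{eq:glasso}
T(F)=\argmin_{\Theta=\Theta^\top\succ0}\big\{-\logdet\Theta+\trace(S(F)\Theta)+\lambda\|\Theta\od\|_1\big\},
\end{equation}
where $\|\Theta\od\|_1=\sum_{i\neq j}|\Theta_{ij}|$. The classical covariance gives the standard Glasso. Robust choices of $S$ are studied by \citet{ollerercroux2015} and \citet{loh2018}, among others.

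The effect of an outlier at $z\in\mathbb{R}^p$ is measured by the influence function \citep{hampel1986}. With $\delta_z$ the point mass at $z$, this is the derivative
\begin{equation}\label{eq:IF}
\IF(z;T,F)=\frac{\partial}{\partial\eps}T(F_{\eps,z})\Big|_{\eps=0},\qquad F_{\eps,z}=(1-\eps)F+\eps\delta_z,
\end{equation}
provided it exists. \citet[Theorem~1]{louvet2023} give the influence function of \eqref{eq:glasso} for an arbitrary scatter functional. Following \citet{avella2017}, they replace the penalty by a sequence of smooth ones and apply the implicit function theorem to each. They then take the limit of a partitioned inverse, argue that this limit does not depend on the sequence, and identify it with \eqref{eq:IF}.

Derivatives of $\ell_1$-penalised estimators have also been computed without smoothing. For lasso regression, \citet{ollerer2015} differentiate the coordinate descent update, and \citet{bellec2019} differentiate the first order conditions at points where these hold strictly. \citet{vaiter2017} and \citet{bertrand2022} treat wider classes of penalties under such a non-degeneracy condition, and \citet{berk2022} obtain directional derivatives of the lasso by variational analysis. Closest to our setting, \citet{pouliquen2023} differentiate the Glasso with respect to $\lambda$ through a soft-thresholding fixed point equation and meet the same matrix as \citet{louvet2023}. Their computation adapts to perturbations of $S$. It assumes non-degeneracy, however, and needs an implicit function theorem to justify differentiating the solution.

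In this paper, we obtain the formula of \citet{louvet2023} from the first order conditions alone. Differentiating these conditions on the support is the familiar step from the works above. The simplification concerns the null entries, which are the reason for both the smoothing and the non-degeneracy condition. We do not show that they remain zero. We only observe that they cannot take both signs, which already forces their derivative to vanish.

Section~\ref{sec:IF} presents the main theorem and examines the degenerate case, in which the formula can be false if \eqref{eq:IF} is read as a right derivative. Section~\ref{sec:smooth} connects the result with the definition by smoothing, and Section~\ref{sec:conclusion} closes the paper. The proofs are in Appendix~\ref{app:proofs}. The first two of them form the complete proof of the main theorem.

\section{Influence Function of the Glasso}\label{sec:IF}

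Section~\ref{subsec:IF} gives the formula for a general plug-in scatter functional. Section~\ref{subsec:ties} describes what happens when a null entry is about to enter the model.

\subsection{The Influence Function}\label{subsec:IF}

We write $\langle M,N\rangle=\trace(M^\top N)$, $\|\cdot\|_F$ for the associated Frobenius norm and $\|\cdot\|$ for the operator norm. The operator $\vecmat$ stacks columns and $\otimes$ is the Kronecker product. Fix $F$ and $z$, and put
\[
S_\eps=S(F_{\eps,z}),\qquad \Omega_\eps=T(F_{\eps,z}),\qquad W_\eps=\Omega_\eps^{-1},\qquad Z_\eps=W_\eps-S_\eps .
\]
The subscript is dropped at $\eps=0$. We assume throughout that the two ingredients of the formula exist, namely $\Omega=T(F)$ and $H=\IF(z;S,F)$. Let $\A=\{(i,j):\Omega_{ij}\neq0\}$, a set that contains the diagonal, and let $s=|\A|$. The vector of entries of a matrix $M$ indexed by $\A$ is $M_\A$. Finally, $D$ is a symmetric permutation matrix that moves the $s$ nonzero entries of $\vecmat(\Omega)$ to the top.

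\begin{remark}
As an ordinary derivative, \eqref{eq:IF} involves both signs of $\eps$. This is harmless for the classical covariance, where $S_\eps$ is a polynomial in $\eps$. Influence functions are also often defined as right derivatives, which we denote by $\IF^+$. In statements about $\IF^+$, only $\eps\geq0$ is used and $H$ need only be a right derivative.
\end{remark}

We recall the standard first order conditions. Suppose the penalty in \eqref{eq:glasso} is replaced by any finite convex function $P$ on the symmetric matrices. The objective is strictly convex, and $\Omega\succ0$ is its minimiser if and only if $Z=\Omega^{-1}-S$ is a subgradient of $P$ at $\Omega$, that is,
\begin{equation}\label{eq:subgrad}
P(\Theta)\geq P(\Omega)+\langle Z,\Theta-\Omega\rangle\quad\text{for all symmetric }\Theta.
\end{equation}
For the Glasso penalty this reads (see, e.g., \citealp{ravikumar2011})
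\begin{equation}\label{eq:kkt}
Z_{ii}=0,\qquad |Z_{ij}|\leq\lambda,\qquad Z_{ij}=\lambda\sign(\Omega_{ij})\ \text{ if }i\neq j\text{ and }\Omega_{ij}\neq0,
\end{equation}
and the same conditions hold for $(\Omega_\eps,Z_\eps)$. We call $(i,j)$ a \emph{tie} if $\Omega_{ij}=0$ and $|Z_{ij}|=\lambda$. The absence of ties is the non-degeneracy condition mentioned in Section~\ref{sec:intro}.

If $\Omega',W',Z'$ belong to a second input $S'$, the identity $W-W'=W(\Omega'-\Omega)W'$ becomes
\begin{equation}\label{eq:secant}
W(\Omega'-\Omega)W'+(Z'-Z)=-(S'-S).
\end{equation}
This yields the following bound, which we need for the existence of the influence function but not for its value. It is an instance of the usual monotonicity argument for convex problems. Related Lipschitz bounds for the Glasso with penalised diagonal are given by \citet[Theorem~4.2]{chen2024} and \citet[Lemma~D.1]{lyu2026}.

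\begin{lemma}\label{lem:lip}
For any finite convex penalty $P$, let $\Omega$ be the minimiser for the input $S$. Every symmetric $S'$ with $\|\Omega\|\,\|S'-S\|_F\leq1/2$ has a minimiser $\Omega'$, and
\[
\|\Omega'-\Omega\|_F\leq2\|\Omega\|^2\,\|S'-S\|_F .
\]
\end{lemma}

We can now state the main result. Formula \eqref{eq:main} is that of \citet[Theorem~1]{louvet2023}.

\begin{theorem}\label{thm:main}
Let $F$ be a distribution on $\mathbb{R}^p$, $S$ a scatter functional and $z\in\mathbb{R}^p$.
\begin{enumerate}
\item[(a)] Whenever the influence function \eqref{eq:IF} of the Glasso exists, it satisfies
\begin{equation}\label{eq:main}
D\vecmat\IF(z;T,F)=-\begin{pmatrix}\big[\big(D(\Omega^{-1}\otimes\Omega^{-1})D\big)_{1:s,1:s}\big]^{-1}\big(D\vecmat\IF(z;S,F)\big)_{1:s}\\ 0\end{pmatrix}.
\end{equation}
\item[(b)] If there are no ties, the influence function exists and satisfies \eqref{eq:main}. The same is true of $\IF^+$.
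\end{enumerate}
\end{theorem}

It is convenient to restate \eqref{eq:main} without $D$. Consider the linear system
\begin{equation}\label{eq:system}
J_{\A^c}=0,\qquad (WJW+H)_\A=0
\end{equation}
for a $p\times p$ matrix $J$. Since $\vecmat(WJW)=(W\otimes W)\vecmat(J)$, it reduces to $(W\otimes W)_{\A\A}J_\A=-H_\A$. The matrix $(W\otimes W)_{\A\A}$ is a principal submatrix of a positive definite matrix, hence invertible. So \eqref{eq:system} has a unique solution, denoted by $J$ from now on, and \eqref{eq:main} says precisely that $\IF(z;T,F)=J$.

Each half of \eqref{eq:system} has a simple cause. Off the support, the entries of $\Omega_\eps$ have a local extremum at $\eps=0$. On the support, the entries of $Z_\eps$ are locally constant.

\subsection{Behaviour at Ties}\label{subsec:ties}

Ties are exceptional. Once the sign pattern of $\Omega$ and the position and sign of a tie are fixed, \eqref{eq:kkt} leaves fewer than $p(p+1)/2$ free parameters in $(\Omega,Z)$. As $S=\Omega^{-1}-Z$ is smooth in these parameters, the inputs with a tie form a Lebesgue null set of symmetric matrices.

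In particular, the numerical example of \citet{louvet2023} has no tie. There $p=3$, $S_{ij}=2^{-|i-j|}$ and $\lambda=8\cdot10^{-4}$. The matrix $W_{ij}=(1/2-\lambda)^{|i-j|}$ has a tridiagonal inverse with negative entries next to the diagonal. It satisfies \eqref{eq:kkt} with $Z_{12}=Z_{23}=-\lambda$ and $|Z_{13}|=\lambda(1-\lambda)<\lambda$.

Ties nonetheless cannot be allowed in Theorem~\ref{thm:main}(b). Take the classical covariance, $0<\lambda<1$, $z=(1,1)^\top$ and a centred bivariate normal $F$ with
\begin{equation}\label{eq:example}
S=\begin{pmatrix}1&\lambda\\ \lambda&1\end{pmatrix},\qquad\text{so that}\qquad H=\begin{pmatrix}0&1-\lambda\\ 1-\lambda&0\end{pmatrix},
\end{equation}
because $S_\eps=(1-\eps)(S+\eps zz^\top)$. By \eqref{eq:kkt}, $\Omega=I$ and $Z_{12}=-\lambda$. Thus $(1,2)$ is a tie, and $J=0$. For small $\eps>0$, the matrix $S_\eps+Z=I+\eps H+O(\eps^2)$ has a positive off-diagonal entry. Its inverse has a negative one, so it satisfies \eqref{eq:kkt} and equals $\Omega_\eps$. Hence $\IF^+(z;T,F)=-H\neq J$: any small amount of contamination at $z$ creates an edge. By Theorem~\ref{thm:main}(a), the two-sided derivative does not exist here.

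The next result identifies all cases in which the formula holds for right derivatives. Its proof uses the linearised complementarity conditions that are customary in sensitivity analysis \citep{bonnans2000}.

\begin{proposition}\label{prop:ties}
The right derivative $\IF^+(z;T,F)$ always exists. It satisfies \eqref{eq:main} if and only if $Z_{ij}(WJW+H)_{ij}\geq0$ at every tie $(i,j)$.
\end{proposition}

\section{Influence Function of Smoothed Glasso Estimators}\label{sec:smooth}

Let $T_m$ be the functional \eqref{eq:glasso} with $\|\Theta\od\|_1$ replaced by a convex approximation $p_m(\Theta)$. The working definition of \citet{louvet2023} is $\lim_{m\to\infty}\IF(z;T_m,F)$, under the proviso that the limit does not depend on the sequence $p_m$. We show that this definition leads to $J$ as well.

The class of sequences has to be specified first. The original requirement is convergence to the $\ell_1$-penalty in the Sobolev space $W^{2,2}$. No sequence meets it literally, since the second derivative of $|t|$ is a point mass. What the original proof uses is a diagonal Hessian that vanishes in the limit on the support and diverges off it. To make this precise, consider
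\[
p_m(\Theta)=\sum_{i\neq j}\phi^{ij}_m(\Theta_{ij}),
\]
where the functions $\phi_m^{ij}=\phi_m^{ji}$ are convex and differentiable and converge pointwise to $|t|$. Write $\psi_m$ for the derivative of $\phi_m^{ij}$, leaving $(i,j)$ implicit. We call the sequence \emph{admissible} if, as $m\to\infty$, the slopes $(\psi_m(t')-\psi_m(t))/(t'-t)$
\begin{enumerate}
\item[(S1)] tend to $0$ uniformly over $t\neq t'$ in any compact interval not containing $0$;
\item[(S2)] tend to $\infty$ uniformly over $t\neq t'$ with $|\psi_m(t)|,|\psi_m(t')|\leq q$, for any $0<q<1$.
\end{enumerate}
We also count as admissible the entrywise norms $p_m(\Theta)=\|\Theta\od\|_k$ with $k=k_m\searrow1$.

These norms are one of the two examples of \citet{louvet2023}. The other is $\phi_m(t)=|t|^k$, which is admissible too. Indeed, $\psi_m'(t)=k(k-1)|t|^{k-2}$ gives (S1). With $r=1/(k-1)\geq1$, the inverse of $\psi_m$ has derivative at most $rq^{r-1}\to0$ on $[-q,q]$, which gives (S2). The common choice $\phi_m(t)=(t^2+m^{-2})^{1/2}$ is also admissible, as $\psi_m'=m(1-\psi_m^2)^{3/2}\leq m^{-2}|t|^{-3}$.

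\begin{remark}
Some control of the slopes is unavoidable. Adding $m^{-1}\{(t-T_m(F)_{ij})^2+m^{-2}\}^{1/2}$ to $\phi^{ij}_m$ changes neither its pointwise limit nor $T_m(F)$, but raises its curvature at the minimiser by one.
\end{remark}

\begin{theorem}\label{thm:smooth}
Let $F$, $S$ and $z$ be as in Theorem~\ref{thm:main}.
\begin{enumerate}
\item[(a)] There is an admissible sequence of $C^\infty$ penalties with $\IF(z;T_m,F)\to J$. Hence, whenever the limit is independent of the admissible sequence, it is given by \eqref{eq:main}.
\item[(b)] If there are no ties, every admissible sequence satisfies
\[
\frac{T_m(F_{\eps,z})-T_m(F)}{\eps}\longrightarrow J\qquad\text{as }(m,\eps)\to(\infty,0)\text{ jointly}.
\]
In particular, $\IF(z;T_m,F)\to J$ whenever these influence functions are defined.
\end{enumerate}
Both statements also hold for right derivatives.
\end{theorem}

At a tie, the proviso of independence can fail. In example \eqref{eq:example}, the sequence of part~(a) gives $J=0$, whereas $\phi_m(t)=|t|^{k_m}$ gives $-H$, as we verify at the end of Appendix~\ref{app:proofs}. The independence asserted in Lemma~1 of \citet{louvet2023} therefore needs a hypothesis, and part~(b) shows that the absence of ties suffices.

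\section{Conclusion}\label{sec:conclusion}

The influence function of the Glasso can be read off its first order conditions, for any plug-in scatter functional. The formula of \citet{louvet2023} holds whenever the derivative exists, and whenever their smoothing definition gives an unambiguous value. Without ties, the derivative, the right derivative and the smoothing limit all exist and agree. This covers their numerical example.

At a tie, an outlier of arbitrarily small mass may add an edge to the graph. Before applying the formula, one can exclude this by checking that $|(\Omega^{-1}-S)_{ij}|<\lambda$ at every null entry.

\begin{thebibliography}{99}

\bibitem[Avella-Medina(2017)]{avella2017}
Avella-Medina, M. (2017), ``Influence functions for penalized M-estimators,'' \textit{Bernoulli}, 23, 3178--3196.

\bibitem[Banerjee et~al.(2008)]{banerjee2008}
Banerjee, O.; El~Ghaoui, L. and d'Aspremont, A. (2008), ``Model selection through sparse maximum likelihood estimation for multivariate Gaussian or binary data,'' \textit{Journal of Machine Learning Research}, 9, 485--516.

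\bibitem[Bellec and Zhang(2019)]{bellec2019}
Bellec, P.~C. and Zhang, C.-H. (2019), ``De-biasing the lasso with degrees-of-freedom adjustment,'' arXiv:1902.08885.

\bibitem[Berk et~al.(2022)]{berk2022}
Berk, A.; Brugiapaglia, S. and Hoheisel, T. (2022), ``LASSO reloaded: a variational analysis perspective with applications to compressed sensing,'' arXiv:2205.06872.

\bibitem[Bertrand et~al.(2022)]{bertrand2022}
Bertrand, Q.; Klopfenstein, Q.; Massias, M.; Blondel, M.; Vaiter, S.; Gramfort, A. and Salmon, J. (2022), ``Implicit differentiation for fast hyperparameter selection in non-smooth convex learning,'' \textit{Journal of Machine Learning Research}, 23; arXiv:2105.01637.

\bibitem[Bonnans and Shapiro(2000)]{bonnans2000}
Bonnans, J.~F. and Shapiro, A. (2000), \textit{Perturbation Analysis of Optimization Problems}, Springer.

\bibitem[Chen et~al.(2024)]{chen2024}
Chen, R.; Xu, H. and Z\"ahle, H. (2024), ``Distributional stability of sparse inverse covariance matrix estimators,'' arXiv:2407.05110 (version of March 2026).

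\bibitem[Friedman et~al.(2008)]{friedman2008}
Friedman, J.; Hastie, T. and Tibshirani, R. (2008), ``Sparse inverse covariance estimation with the graphical lasso,'' \textit{Biostatistics}, 9, 432--441.

\bibitem[Hampel et~al.(1986)]{hampel1986}
Hampel, F.~R.; Ronchetti, E.~M.; Rousseeuw, P.~J. and Stahel, W.~A. (1986), \textit{Robust Statistics: The Approach Based on Influence Functions}, Wiley.

\bibitem[Loh and Tan(2018)]{loh2018}
Loh, P.-L. and Tan, X.~L. (2018), ``High-dimensional robust precision matrix estimation: Cellwise corruption under $\epsilon$-contamination,'' \textit{Electronic Journal of Statistics}, 12, 1429--1467.

\bibitem[Louvet et~al.(2023)]{louvet2023}
Louvet, G.; Raymaekers, J.; Van~Bever, G. and Wilms, I. (2023), ``The influence function of graphical lasso estimators,'' \textit{Econometrics and Statistics}, doi:10.1016/j.ecosta.2023.03.004. Numbering follows arXiv:2209.07374.

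\bibitem[Lyu et~al.(2026)]{lyu2026}
Lyu, Z.; Kolar, M. and Aragam, B. (2026), ``Fast and consistent structure learning in graphical models via approximate cross-validation,'' arXiv:2611.30822.

\bibitem[\"Ollerer and Croux(2015)]{ollerercroux2015}
\"Ollerer, V. and Croux, C. (2015), ``Robust high-dimensional precision matrix estimation,'' in \textit{Modern Nonparametric, Robust and Multivariate Methods}, Springer, pp.~325--350.

\bibitem[\"Ollerer et~al.(2015)]{ollerer2015}
\"Ollerer, V.; Croux, C. and Alfons, A. (2015), ``The influence function of penalized regression estimators,'' \textit{Statistics}, 49, 741--765.

\bibitem[Pouliquen et~al.(2023)]{pouliquen2023}
Pouliquen, C.; Gon\c{c}alves, P.; Massias, M. and Vayer, T. (2023), ``Implicit differentiation for hyperparameter tuning the weighted graphical lasso,'' arXiv:2307.02130.

\bibitem[Ravikumar et~al.(2011)]{ravikumar2011}
Ravikumar, P.; Wainwright, M.~J.; Raskutti, G. and Yu, B. (2011), ``High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence,'' \textit{Electronic Journal of Statistics}, 5, 935--980.

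\bibitem[Rockafellar(1970)]{rockafellar1970}
Rockafellar, R.~T. (1970), \textit{Convex Analysis}, Princeton University Press.

\bibitem[Vaiter et~al.(2017)]{vaiter2017}
Vaiter, S.; Deledalle, C.; Fadili, J.; Peyr\'e, G. and Dossal, C. (2017), ``The degrees of freedom of partly smooth regularizers,'' \textit{Annals of the Institute of Statistical Mathematics}, 69, 791--832.

\bibitem[Yuan and Lin(2007)]{yuan2007}
Yuan, M. and Lin, Y. (2007), ``Model selection and estimation in the Gaussian graphical model,'' \textit{Biometrika}, 94, 19--35.

\end{thebibliography}

\appendix
\section{Proofs}\label{app:proofs}

We begin with Theorem~\ref{thm:main} and Lemma~\ref{lem:lip}. The proofs that follow them concern only the complements in Sections~\ref{subsec:ties} and~\ref{sec:smooth}.

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:main}:}
(a) Let $\dot\Omega=\IF(z;T,F)$. Then $Z_\eps=\Omega_\eps^{-1}-S_\eps$ has derivative $-(W\dot\Omega W+H)$ at $0$. Being continuous at $0$, an entry of $Z_\eps$ cannot take both values $\lambda$ and $-\lambda$ in a small neighbourhood of $0$. By \eqref{eq:kkt}, no entry of $\Omega_\eps$ takes both signs there. If $(i,j)\notin\A$, then $(\Omega_\eps)_{ij}$ thus has a local extremum at $0$, so $\dot\Omega_{ij}=0$. If $(i,j)\in\A$, then $(\Omega_\eps)_{ij}$ keeps its nonzero sign near $0$, so $(Z_\eps)_{ij}$ is constant by \eqref{eq:kkt} and $(W\dot\Omega W+H)_{ij}=0$. Hence $\dot\Omega$ solves \eqref{eq:system}.

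(b) Let $\eps\to0$, from the right in the case of $\IF^+$, and put
\[
X_\eps=(\Omega_\eps-\Omega)/\eps,\qquad Y_\eps=(Z_\eps-Z)/\eps .
\]
By Lemma~\ref{lem:lip}, $\Omega_\eps$ exists and $X_\eps$ is bounded for small $\eps$. So $\Omega_\eps\to\Omega$, $W_\eps\to W$ and $Z_\eps\to Z$, and dividing \eqref{eq:secant} by $\eps$ gives
\begin{equation}\label{eq:limit}
WX_\eps W+Y_\eps\longrightarrow-H .
\end{equation}
For small $\eps$, the entries in $\A$ keep their signs, so $(Y_\eps)_\A=0$. Off $\A$, the strict inequalities $|Z_{ij}|<\lambda$ persist, so $(X_\eps)_{\A^c}=0$ by \eqref{eq:kkt}. The entries of \eqref{eq:limit} in $\A$ now read $(W\otimes W)_{\A\A}(X_\eps)_\A\to-H_\A$. Therefore $X_\eps\to J$.
\qed

\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:lip}:}
By \eqref{eq:subgrad}, the objective for $S'$ is at least $-\logdet\Theta+\langle S'+Z,\Theta\rangle$ plus a constant, and $S'+Z=W+(S'-S)\succ0$. The objective thus diverges when an eigenvalue of $\Theta$ tends to $0$ or $\infty$, so a minimiser $\Omega'$ exists. Let $\Delta=\Omega'-\Omega$. Adding the inequalities \eqref{eq:subgrad} for the two minimisers gives $\langle\Delta,Z'-Z\rangle\geq0$. The smallest eigenvalue of $W'\otimes W$ is $1/(\|\Omega\|\|\Omega'\|)$, so the inner product of \eqref{eq:secant} with $\Delta$ yields
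\[
\frac{\|\Delta\|_F^2}{\|\Omega\|\,\|\Omega'\|}\leq\langle\Delta,W\Delta W'\rangle\leq\|\Delta\|_F\,\|S'-S\|_F .
\]
Since $\|\Omega'\|\leq\|\Omega\|+\|\Delta\|_F$, we obtain $\|\Delta\|_F\leq\|\Omega\|^2\|S'-S\|_F+\|\Delta\|_F/2$.
\qed

\medskip
\noindent\textbf{Proof of Proposition~\ref{prop:ties}:}
In the proof of Theorem~\ref{thm:main}(b), the absence of ties served only to show that $(X_\eps)_{\A^c}=0$. So $(X_\eps,Y_\eps)$ is bounded, and any limit point $(X,Y)$ as $\eps\downarrow0$ satisfies
\begin{equation}\label{eq:lin}
WXW+Y=-H,\qquad Y_\A=0,\qquad X_{ij}=0\ \text{ at null entries that are not ties}.
\end{equation}
At a tie, $|(Z_\eps)_{ij}|\leq\lambda=|Z_{ij}|$. Moreover, if $\eps$ is small and $(\Omega_\eps)_{ij}\neq0$, then \eqref{eq:kkt} and continuity force $\lambda\sign((\Omega_\eps)_{ij})=(Z_\eps)_{ij}=Z_{ij}$. Hence
\begin{equation}\label{eq:comp}
Z_{ij}Y_{ij}\leq0,\qquad Z_{ij}X_{ij}\geq0,\qquad X_{ij}Y_{ij}=0\qquad\text{at every tie}.
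\end{equation}
Suppose $(X,Y)$ and $(X',Y')$ both satisfy \eqref{eq:lin} and \eqref{eq:comp}. Then every product $(X-X')_{ij}(Y-Y')_{ij}$ is nonnegative, while their sum is $-\langle X-X',W(X-X')W\rangle$. So $X=X'$. The limit point is therefore unique, and $\IF^+$ exists. It equals $J$ exactly when $(J,-H-WJW)$ satisfies \eqref{eq:lin} and \eqref{eq:comp}. By \eqref{eq:system}, all these conditions are automatic except the first one in \eqref{eq:comp}.
\qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:smooth}:}
We add a subscript $m$ to all quantities computed with the penalty $\lambda p_m$, and start with three facts that hold with or without ties.

First, $\Omega_m\to\Omega$. Finite convex functions that converge pointwise to a finite function converge uniformly on compact sets \citep[Theorem~10.8]{rockafellar1970}. On any small sphere around $\Omega$, the Glasso objective strictly exceeds its value at the centre. The same is then true of the smoothed objective for large $m$, and by convexity its minimiser exists and lies inside the sphere.

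Second, Lemma~\ref{lem:lip} applies to every $\lambda p_m$, so $X_{m,\eps}$ is bounded uniformly for large $m$ and small $\eps$. As $(m,\eps)\to(\infty,0)$, it follows as before that $\Omega_{m,\eps}\to\Omega$, $Z_{m,\eps}\to Z$ and
\begin{equation}\label{eq:limitm}
WX_{m,\eps}W+Y_{m,\eps}\longrightarrow-H .
\end{equation}
In particular, $Y_{m,\eps}$ is bounded. Its diagonal is zero.

Third, for a separable penalty, $(Z_{m,\eps})_{ij}=\lambda\psi_m((\Omega_{m,\eps})_{ij})$ for $i\neq j$. Suppose that the derivatives $(C_m)_{ij}=\lambda\psi_m'((\Omega_m)_{ij})\geq0$ exist, and set $(C_m)_{ii}=0$. For fixed $m$ and $\eps\to0$, we then have $Y_{m,\eps}=C_m\circ X_{m,\eps}+o(1)$, where $\circ$ is the entrywise product. By \eqref{eq:secant}, $X_m=\IF(z;T_m,F)$ exists and is the solution of the positive definite linear system
\begin{equation}\label{eq:smoothIF}
W_mX_mW_m+C_m\circ X_m=-H .
\end{equation}

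(a) Let $\chi\in C^\infty(\mathbb{R})$ equal the sign function outside $(-1,1)$ and have $\chi'>0$ inside. For $i\neq j$, define $\phi^{ij}_m(t)=\int_0^t\psi_m$ by
\[
\psi_m(t)=\chi(mt)\quad\text{if }(i,j)\in\A,\qquad \psi_m(t)=(1+1/m)\,\chi(a_m+b_mt)\quad\text{otherwise}.
\]
Here $a_m\in(-1,1)$ is chosen so that $\lambda\psi_m(0)=Z_{ij}$, and $b_m\geq m$ so that $\psi_m'(0)\geq m$. Clearly $\phi_m^{ij}(t)\to|t|$. Each $\psi_m$ is constant on either side of $[-2/m,2/m]$, which gives (S1). On the interval where $|\psi_m|\leq q$ we have $\psi_m'\geq m\min\{\chi'(u):|\chi(u)|\leq q\}$, which gives (S2).

For large $m$, the gradient of $\lambda p_m$ at $\Omega$ is $Z$, so $\Omega_m=\Omega$. Furthermore, $C_m$ vanishes on $\A$ and is at least $\lambda m$ off $\A$. Since $X_m$ is bounded, the entries of \eqref{eq:smoothIF} off $\A$ give $(X_m)_{\A^c}\to0$. Those in $\A$ then give $X_m\to J$.

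(b) By \eqref{eq:limitm}, it suffices to show that $(Y_{m,\eps})_\A\to0$ and $(X_{m,\eps})_{\A^c}\to0$. Choose $0<q<1$ with $|Z_{ij}|<q\lambda$ off $\A$. For a separable penalty, (S1) gives $|(Y_{m,\eps})_{ij}|\leq o(1)|(X_{m,\eps})_{ij}|$ on $\A$, and (S2) gives $|(X_{m,\eps})_{ij}|\leq o(1)|(Y_{m,\eps})_{ij}|$ off $\A$. Both quotients are bounded, so the claim follows.

For the norms, let $N=\|\Theta\od\|_k$ and $r=1/(k-1)$. A subgradient $G$ of $\lambda p_m$ at $\Theta$ satisfies, for $i\neq j$,
\[
G_{ij}=\lambda\sign(\Theta_{ij})\big(|\Theta_{ij}|/N\big)^{k-1}\quad\text{if }N>0,\qquad \Theta_{ij}=N\sign(G_{ij})\,|G_{ij}/\lambda|^{r}\quad\text{always}.
\]
We compare $(\Theta,G)=(\Omega_{m,\eps},Z_{m,\eps})$ with $(\Omega_m,Z_m)$. The quantities $\Theta$, $G$ and $N$ change by $O(\eps)$ uniformly in $m$, the last because $\|\cdot\|_k\leq\|\cdot\|_1$. For off-diagonal $(i,j)\in\A$, both $|\Theta_{ij}|$ and $N$ stay in a compact subinterval of $(0,\infty)$, where the first expression has partial derivatives $O(k-1)$ in $(\Theta_{ij},N)$. Off $\A$, we have $|G_{ij}|\leq q\lambda$ and $N$ is bounded, so the second expression has partial derivatives $O(rq^{r-1})$ in $(G_{ij},N)$. Both bounds tend to zero, and the mean value theorem gives the claim.
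\qed

\medskip
\noindent\textbf{The smoothing limit in example \eqref{eq:example}:}
Take $\phi_m(t)=|t|^k$ with $k=k_m\searrow1$. The matrix $W_m$ has unit diagonal and an off-diagonal entry $w$, which tends to $0$ because $\Omega_m\to I$. With $u=-(\Omega_m)_{12}=w/(1-w^2)$, the first order condition is
\[
w=\lambda-\lambda k\sign(u)|u|^{k-1}.
\]
This excludes $w\leq0$, so $u>0$ and $ku^{k-1}=1-w/\lambda$. Taking logarithms and using $\log k\leq k-1$, we find
\[
(k-1)\big(\log(1/u)-1\big)\leq-\log(1-w/\lambda)=O(u).
\]
Hence $(k-1)/u\to0$, and $(C_m)_{12}=(\lambda-w)(k-1)/u\to0$. By \eqref{eq:smoothIF}, $\IF(z;T_m,F)\to-H$.
\qed

\end{document}
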